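# Weighted Non-Bipartite Matching in $O(n^{2.467}\log W)$ Randomized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm for minimum-weight perfect matching in general graphs with $n$ vertices, $m$ edges, and integer weights of magnitude at most $W$. It always returns an optimum solution. With high probability its running time is $\tilde O(m^{13/15}n^{11/15}\log W)$, which is $O(n^{2.467}\log W)$. For $m\ge n^{7/4+\epsilon}$ this is a polynomial improvement on the $\tilde O(m\sqrt n\log W)$ bound of Gabow and Tarjan (1991). The algorithm solves a family of perturbed instances to obtain a dual solution from which most of the primal-dual search can proceed without reading most of the edges.

## 1 Introduction

The weighted matching problem asks for a perfect matching of minimum weight in a graph. Edmonds [8] gave the first polynomial algorithm, and Gabow [9] implemented it in time $O(nm+n^2\log n)$. For integer weights, the scaling algorithm of Gabow and Tarjan [10] takes time $\tilde O(m\sqrt n\log W)$. Duan, Pettie and Su [7] simplified it and removed logarithmic factors. On dense graphs both scaling algorithms take about $n^{2.5}$ time per bit of the weights.

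Algebraic algorithms are faster for small weights. With $\omega<2.372$ denoting the matrix multiplication exponent, Mucha and Sankowski [13] solved the unweighted problem in time $O(n^\omega)$, and Sankowski [16] solved the weighted bipartite problem in time roughly $Wn^\omega$. Harvey [11] carried Sankowski's method over to linear matroid intersection. He pointed to two limitations: the method had not been made to work for non-bipartite matching, and for his own problem a bound proportional to $\log W$ would be more natural. Cygan, Gabow and Sankowski [5] removed the first limitation with an $\tilde O(Wn^\omega)$ algorithm.

To our knowledge, no classical algorithm has handled non-bipartite graphs and large weights together with an exponent below $2.5$, although a quantum one was found recently [12]. The faster classical methods each stop short of this case.

- *Flow methods* solve weighted bipartite matching in almost linear time [3], but do not enforce the odd-set constraints.
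- *Reductions to the unweighted problem* can use fast cardinality algorithms, including a recently announced almost-linear one [14]. However, the reduction for maximum-weight matching [15] makes $W$ calls.

### 1.1 The Scaling Approach

We start from the following scheme of Duan, Pettie and Su.

**(S1):** Reveal the weights one bit at a time. Doubling the previous dual solution gives one within $O(n)$ of optimum.

**(S2):** Perform $k$ *steps*, each consisting of a batch of augmentations and a unit change of the dual. A step takes $O(m)$ time, and $k$ steps leave $O(n/k)$ vertices unmatched.

**(S3):** Set those vertices aside. Match them at the very end, in $\tilde O(m)$ time each.

The time per bit is $\tilde O(km+mn/k)$, and the best choice is $k=\sqrt n$.

### 1.2 Our Results

Throughout, $\tilde O$ hides powers of $\log n$, we assume $W\ge2$, and arithmetic on $O(\log(nW))$-bit integers has unit cost.

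**Theorem 1.** *There is a randomized algorithm that finds a minimum-weight perfect matching, if one exists, in a simple graph with $n$ vertices, $m\ge n$ edges, and integer weights of magnitude at most $W$. Its output is always correct. With high probability it runs in time $\tilde O(m^{13/15}n^{11/15}\log W)$.*

By the usual doubling reduction, the same bound holds for maximum-weight matching. The theorem does not reach $n^\omega\log W$, and it gives no improvement when $m\le n^{7/4}$.

We take $k$ polynomially larger than $\sqrt n$ and make most steps polynomially cheaper than $m$. There are three obstacles.

**(Slack edges):** Edges that start far from tight may later be nearly tight all at once. We subtract a small random *discount* from each of their costs. Afterwards no dual solution makes many of them nearly tight, so they can be inspected lazily.

**(Tight edges):** Edges that start nearly tight leave no room for a discount. We split them into expanders and replace each expander by a complete bipartite graph, called a *hub*, which can be searched without listing its edges.

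**(Rigidity):** A matching that uses hubs must be turned into a real one in few steps. This works if every nearly optimum dual almost satisfies the hub constraints, which is false for an arbitrary starting dual. We choose the starting dual by solving perturbed instances in which a random sample of edges is made artificially cheap. Each sampled edge then either becomes slack or is shown to lie in a cheap, nearly perfect matching.

Several ingredients come from earlier work. The steps and the treatment of old blossoms follow [10, 6, 7]. Extracting dual information from perturbed instances is the theme of [16, 11], although our perturbations are different. Inspecting some edges less often than others, and shortcutting expanders, both appear in recent maximum flow algorithms [1, 2]. The sampling arguments are in the spirit of Clarkson [4].

## 2 Preliminaries

For a function $x$ and a set $A$, write $x(A)=\sum_{a\in A}x(a)$. The vertices not covered by a matching $M$ are *free*, and they form the set $F(M)$.

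### 2.1 Duality

A *dual* $Y=(y,z)$ assigns an integer $y_v$ to each vertex, and a non-negative even integer $z_S$ to each set $S$ of a laminar family of vertex sets. The sets need not be odd. The *load* of an edge and the *value* of the dual are

$$Y(uv)=y_u+y_v-\sum_{S\ni u,v}z_S,\qquad \operatorname{val}(Y)=y(V)-\sum_S z_S\lfloor |S|/2\rfloor .$$

Given costs $c$, the *slack* of $e$ is $c(e)-Y(e)$. An edge of slack zero is *tight*, and $Y$ is *feasible* if no slack is negative.

A matching *fills* $S$ if it has $\lfloor|S|/2\rfloor$ edges inside $S$. Every matching $M$ on $V$ satisfies

$$Y(M)+y(F(M))\ge \operatorname{val}(Y), \tag{2.1}$$

with equality if $M$ fills all sets of $Y$. In particular, a feasible dual has value at most OPT, the minimum cost of a perfect matching.

To *liquidate* $S$, subtract $z_S/2$ from $y_v$ for each $v\in S$ and discard $S$. The loads of edges leaving $S$ drop by $z_S/2$, other loads are unchanged, and the value drops by at most $z_S/2$.

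### 2.2 States and Steps

As usual, a *blossom* is built from an odd alternating cycle of vertices and smaller blossoms. The edges of all these nested cycles are its *blossom edges*. The matching fills each blossom using blossom edges. Thus a blossom either contains one free vertex or is left by one matched edge. Matched edges and blossom edges are called *active*; there are at most $2n$ of them.

Suppose all costs are even. A *state* $(M,Y)$ consists of a matching, a nested family of blossoms, and a feasible dual on that family, such that:

- active edges have slack at most 2, and blossom edges have slack 0 or 2;
- the values $y_v$ of the free vertices all have the same parity.

The state is *exact* if all active edges are tight.

A *step* repeatedly dissolves outermost blossoms with $z=0$ and contracts the remaining ones. It augments along paths of *eligible* edges until none remains. It then grows Edmonds' alternating forest on the eligible edges, shrinking new blossoms. Finally, it adds 1 to $y$ on outer vertices and $-1$ on inner vertices, and it adds 2 to $z$ on outermost outer blossoms and $-2$ on outermost inner blossoms.

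In an *exact step*, the tight edges are eligible. In a *relaxed step*, the eligible edges are the unmatched edges of slack 0 and the matched edges of slack 2.

**Fact 2** ([8, 10, 6]). *An exact step maps exact states to exact states. A relaxed step maps states to states and takes $O(m+n)$ time.*

A step changes each load by at most 2, and the blossoms whose $z$ increases are disjoint. Given a parameter $\tau$, call a set *small* if it has at most $\tau$ vertices, and *large* otherwise. A dual is small if all its sets are. The total $z$ of large blossoms grows by at most $2n/\tau$ per step.

**Lemma 3.** *If $t$ steps lead from $(M,Y)$ to $(M',Y')$, then $\operatorname{val}(Y')\ge\operatorname{val}(Y)+t|F(M')|-n$.*

*Proof.* The vertices of $F=F(M')$ were free throughout, so $y'(F)=y(F)+t|F|$. Also $Y'(M')\ge c(M')-n\ge Y(M')-n$. Now apply (2.1) to both duals. □

We need two further operations. Appendix A proves the next two lemmas and checks Fact 2.

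**Lemma 4** (Restart). *Given a small feasible dual $Y$ with all $y_v$ even, one can find in $O(m+n\tau^2)$ time an exact state $(M,Y')$ with the following properties. Each blossom lies inside a maximal set of $Y$. We have $y'\le y$, with equality on $F(M)$. Finally, $\operatorname{val}(Y')\ge\operatorname{val}(Y)$.*

**Lemma 5** (Clean). *Take a family of blossoms in a state, closed under passing to larger blossoms, whose $z$-values sum to $Z\le n$. Liquidate them and round every $y_v$ down to an even number. No load increases, and the value drops by at most $2n$. Any $a$ edges that remain active gain at most $Z/2+2a$ slack in total. Lowering the cost of each such edge to its load gives an exact state, and lowers the costs by at most $9n$ in total.*

### 2.3 Parameters

Let $\mu=n^2/m$ and $R=(n/\mu^4)^{1/15}$, so that $n=\mu^4R^{15}$ and $m=\mu^7R^{30}$. We use the following parameters. Rounding $R$ and the first six of them up to integers affects only constant factors.

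| Parameter | Value | Role |
|---|---|---|
| $b$ | $\mu^2R^7$ | affordable number of passes over the edges |
| $k$ | $bR=n/b$ | number of cheap steps |
| $\tau$ | $kR$ | size bound for small sets |
| $h$ | $\mu R^4$ | steps per perturbed instance |
| $D$ | $m/(nR)=\mu^3R^{14}$ | degree threshold |
| $\beta$ | $4R\lceil\log n\rceil$ | slack threshold |
| $\pi$ | $n\log^{12}n/D^2$ | sampling probability |

The target time per scale is $\tilde O(bm)$, and $bm=m^{13/15}n^{11/15}$. Since $b=\sqrt{n/R}$, Theorem 1 follows from [10] when $R$ is at most polylogarithmic. We therefore assume that $n$ is large and that $R$ exceeds a sufficiently large fixed power of $\log n$. We will use the relations

$$b^2=n/R=kn/\tau,\qquad n\tau=D^2/R^4,\qquad n\tau^2\le hm .$$

## 3 Algorithm Overview

We describe one scale. Its three parts form a sequence of reductions, which the following sections treat from last to first.

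**Input:** A simple graph $G$ with at most $n$ vertices and $m$ edges that has a perfect matching, even costs $c$, and a small feasible dual $Y^0$ with all $y^0_v$ even.

**Step A:** Put each edge into a sample $Q$ independently with probability $\pi$. Solve perturbed instances to obtain a new starting state. (Section 6)

**Step B:** Discount the slack edges, replace the dense parts of the rest by hubs, and perform $k$ cheap steps. (Section 5)

**Step C:** Remove the hubs and repair the matching with $\tilde O(b)$ ordinary steps. (Section 4)

**Theorem 6.** *A scale produces a state in $G$, with matching $M$, for costs that differ from $c$ by $O(k)$ on each edge. It also produces a small dual $Y'$ on $G-F(M)$ that is feasible for $c$. If $\operatorname{val}(Y^0)\ge\mathrm{OPT}-50n$, then with high probability the scale takes time $\tilde O(bm)$, and*

$$|F(M)|=O(b),\qquad c(M)-\operatorname{val}(Y')\le22n .$$

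Appendix B derives Theorem 1 from this. From now on we assume the stated bound on $\operatorname{val}(Y^0)$.

Call a dual $Y$ *moderate* if it is feasible for $c+2$ on $G$, and

$$\operatorname{val}(Y)\ge\operatorname{val}(Y^0)-12n,\qquad y\le y^0+4k .$$

**Lemma 7.** *Step A produces an exact state $(M^1,Y^1)$ for $c$ with small blossoms, where $\operatorname{val}(Y^1)\ge\operatorname{val}(Y^0)-4n$ and $y^1\le y^0+h$. It also produces a partition of $V$ into small classes. Let $E_1$ be the set of edges that join different classes and have $c(e)-Y^1(e)<\beta$. With high probability, Step A takes time $\tilde O(bm)$ and every moderate dual $Y$ satisfies*

$$\sum_{e\in Q\cap E_1}\bigl(c(e)+2-Y(e)\bigr)=\tilde O(nb).$$

A *hub* is a complete bipartite graph of new edges between two disjoint vertex sets, in which the cost of $uv$ is a term depending on $u$ plus a term depending on $v$. Hub edges may be parallel to other edges. The edges of $G$ are called *real*, and a *hub blossom* is a blossom with a hub edge among its blossom edges.

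**Lemma 8.** *Step B adds $p$ hubs, lowers some real costs, and produces an exact state $(N,Y^3)$ in the resulting graph. With high probability it takes time $\tilde O(bm)$, we have $p=\tilde O(\mu R)$, and the following hold.*

*(a) $|F(N)|=O(b)$, $\operatorname{val}(Y^3)\ge\operatorname{val}(Y^0)-8n$, and $y^3\le y^0+3k$.*

*(b) The large blossoms and the hub blossoms have total $z$-value $O(b^2)$.*

*(c) There is a bound $C=\tilde O(b)$, known in advance, with the following property. For every small moderate dual $Y$ there are $C_1,\dots,C_p\ge0$, with sum at most $C$, such that the load of each edge of hub $i$ exceeds its cost by at most $C_i$.*

*(d) Apart from a total of at most $9n$, the cost reductions are discounts of at most $2R$ per edge. Each discounted edge has $c(e)-Y^i(e)\ge\beta$ for $i=1$ or $i=2$. Here $Y^2$ is an intermediate dual that is feasible for $c$ and has value at least $\operatorname{val}(Y^0)-8n$.*

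After Step A the scale performs $O(k)$ steps, and it liquidates only blossoms created by these steps. Hence **each $y_v$ stays within $O(k)$ of $y^1_v$**. For the same reason, a call to Clean changes each individual cost by $O(k)$.

## 4 Step C: A Real Matching from a Hub Matching

Let $t=\lceil\max\{b,\,2C+8p\}\rceil$, capped at $k$. When Lemma 8 holds we have $t=\tilde O(b)$, so the cap has no effect.

1. Apply Clean to $(N,Y^3)$ and the hub blossoms, but leave the costs of hub edges unchanged. Call the resulting dual $Y^4$ and the resulting costs $c'$.
2. Delete all hub edges from the graph and the matching. Add 2 to the cost of each real edge outside $N$, and call these costs $c''$.
3. Perform $t$ relaxed steps, reaching $(M,Y^5)$.
4. Liquidate the large blossoms of $Y^5$ to obtain $Y^*$. Subtract 1 from every $y^*_v$ and delete $F(M)$ to obtain $Y'$.

After item 2 we have a state: the remaining blossoms use only real edges, their blossom edges have slack 0 or 2, the matched edges are tight, and all $y_v$ are even. The state returned by the scale is $(M,Y^5)$.

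The large blossoms of $Y^5$ have total $z$-value $Z^*=O(b^2+tn/\tau)=O(b^2)\le n$. Items 1 and 3 and the liquidation together lose at most $4n$ of value. Since $c''\le c+2$, the dual $Y^*$ is small and moderate, and $Y'$ is feasible for $c$.

Item 2 may free a constant fraction of the vertices. The next lemma shows that $t$ steps nevertheless suffice.

**Lemma 9.** $|F(M)|=O(b)$.

*Proof.* Consider the components of $M\triangle N$ that are paths with both ends in $F(M)$. Suppose there are $j$ of them, and let $J$ be their set of ends. Every other vertex of $F(M)$ lies in $F(N)$ or is paired by a path with a vertex of $F(N)\setminus F(M)$. Hence $|F(M)|\le|F(N)|+2j$. The vertices of $J$ were free throughout item 3, so

$$y^5(J)=y^4(J)+2jt .$$

*Shortening the paths.* Orient each of the $j$ paths. The *type* of a hub edge on a path is its hub together with the side from which it is traversed. Walk along the path. On reaching a hub edge $u_1v_1$, let $u_2v_2$ be the last edge of the same type on that path. If these edges differ, replace them in $N$ by $u_1v_2$ and $u_2v_1$. Continue from $v_2$.

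These exchanges preserve the cost and the free vertices of $N$. Call the new matching $N^\circ$. Each type is met at most once per walk. Thus each shortened path has at most $2p$ hub edges, and at most $4p$ hub edges of $N$ were exchanged or retained on it. Let $P_N\subseteq N^\circ$ and $P_M\subseteq M$ be the edges of the shortened paths, and put

$$\Delta=c'(P_N)-c'(P_M).$$

*An upper bound.* The matching $N'=(N^\circ\setminus P_N)\cup P_M$ has cost $c'(N)-\Delta$ and free set $F(N)\cup J$. The slacks $s=c'-Y^4$ are non-negative on both real and hub edges, and $N$ fills all sets of $Y^4$. Applying (2.1) to $N$ and $N'$ gives

$$\Delta\le y^4(J)+s(N)-s(N')\le y^4(J)+s(N\setminus N').$$

The real edges of $N$ have $s=0$. The set $N\setminus N'$ contains at most $4pj$ hub edges, and they were tight before item 1. Lemmas 5 and 8(b) therefore give

$$\Delta\le y^4(J)+8pj+O(b^2). \tag{4.1}$$

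*A lower bound.* The matching $M$ fills all sets of $Y^*$. Applying (2.1) to $M$ and to $(M\setminus P_M)\cup P_N$ gives

$$Y^*(P_M)+y^*(J)\le Y^*(P_N).$$

Real edges of $P_N$ belong to $N$, so they have $c''=c'$. Each path uses each hub at most twice. By Lemma 8(c), the right side is at most $c'(P_N)+2jC$.

Edges of $P_M$ lie outside $N$ and are matched in the final state, so they satisfy $Y^5(e)\ge c''(e)-2=c'(e)$. This is the purpose of the extra 2 in item 2. Each liquidated blossom has just one free vertex or leaving matched edge, so the left side is at least $c'(P_M)+y^5(J)-Z^*/2$. Hence

$$\Delta\ge y^4(J)+2jt-2jC-O(b^2). \tag{4.2}$$

Together, (4.1) and (4.2) give $jt\le j(2t-2C-8p)=O(b^2)$. Since $t\ge b$, we conclude that $j=O(b)$. □

**Lemma 10.** $c(M)-\operatorname{val}(Y')\le22n$.

*Proof.* Let $\delta$ be the total discount on the edges of $M$. The two calls to Clean lowered the costs by at most $18n$. The total slack of $M$ in the final state is at most $n$, and the last liquidation adds at most $n$. Thus

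$$c(M)-Y^*(M)\le\delta+20n .$$

For $i=1,2$, inequality (2.1) gives

$$c(M)-Y^i(M)\le\bigl[c(M)-Y^*(M)\bigr]+\bigl[\operatorname{val}(Y^*)-\operatorname{val}(Y^i)\bigr]+(y^i-y^*)(F(M)).$$

The middle term is $O(n)$ because $\operatorname{val}(Y^*)\le\mathrm{OPT}+n$. The last term is $O(kb)=O(n)$ by Lemma 9. Both $Y^1$ and $Y^2$ are feasible for $c$, so Lemma 8(d) yields

$$\delta\le\frac{2R}{\beta}\cdot2\bigl(\delta+O(n)\bigr)\le\frac{\delta+O(n)}{\log n}.$$

Hence $\delta\le n$. Finally, $M$ is a perfect matching of $G-F(M)$ that fills all sets of $Y'$. Therefore $\operatorname{val}(Y')=Y'(M)\ge Y^*(M)-n$. □

Step C takes time $\tilde O(bm)$. Theorem 6 is now reduced to Lemmas 7 and 8.

## 5 Step B: A Hub Matching from Cheap Steps

This section proves Lemma 8, assuming Lemma 7.

### 5.1 Three Tools

The three lemmas below are proved in Appendix C. For each edge, draw $\rho(e)$ independently and uniformly from $\{2,4,\dots,2R\}$.

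**Lemma 11.** *With high probability, for every dual $Y$ and every integer $1\le q\le4R$, only $O(qm/R+n\log n)$ edges satisfy $0\le c(e)-\rho(e)-Y(e)\le q$.*

A set of edges of $G$ is *basic* if it, or its complement, has one of two forms:

- $\{e:c(e)-Y(e)<\theta\}$, for a dual $Y$ and a number $\theta$;
- the edges lying inside the classes of a partition of $V$.

A set is *simple* if it is an intersection of at most $10\log n$ basic sets.

**Lemma 12.** *With high probability, every simple set that contains at most $n$ edges of $Q$ has $O(D^2/\log^{10}n)$ edges.*

The *volume* of a vertex set is the sum of its degrees. A graph is a *$\phi$-expander* if every set $S$ with at most half the total volume is left by at least $\phi\operatorname{vol}(S)$ edges.

**Lemma 13.** *For some $\phi=\Theta(1/\log^3n)$, the following can be done in time $\tilde O(m)$ with high probability. Any edge set $E^\circ$ of $G$ is partitioned into $O(nD\log n)$ leftover edges and pieces $X_1,\dots,X_p$. Each piece is a bipartite $\phi$-expander of minimum degree at least $d=\phi D$, and is the intersection of $E^\circ$ with at most $3\log n$ basic sets. Each vertex lies in $O(\log^2n)$ pieces.*

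In particular, $p=\tilde O(n/D)=\tilde O(\mu R)$.

### 5.2 The Procedure

To *discount* a state means to subtract $\rho(e)$ from the cost of every edge that has slack at least $\beta$ and has not yet been discounted. This preserves the state, since $\beta\ge2R$ and no such edge is active.

1. Discount $(M^1,Y^1)$ and perform $b$ relaxed steps.
2. Apply Clean to the large blossoms, obtaining an exact state $(M^2,Y^2)$. Discount again.
3. Let $E^\circ$ consist of the edges of $E_1$ that are not in $M^2$, are not inside a blossom, and have $c(e)-Y^2(e)<\beta$. Apply Lemma 13 to $E^\circ$.
4. For each piece, add a hub between its two sides, giving $uv$ the cost $y^2_u+y^2_v$.
5. Perform $k$ exact steps, ignoring the real edges of the pieces. Call the result $(N,Y^3)$.

The hub costs are even, and $Y^2$ is feasible for them. An edge $uv$ of a piece has $c(uv)\ge Y^2(uv)=y^2_u+y^2_v$. It is therefore no cheaper than the parallel hub edge, and it remains feasible although it is ignored. So every dual in Step B is feasible for $c$ and has value at most OPT.

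By Lemmas 3 and 5, items 1, 2 and 5 lose at most $n$, $2n$ and $n$ of value. Lemma 3 then gives

$$|F(M^2)|=O(n/b)=O(k),\qquad |F(N)|=O(n/k)=O(b).$$

Also $y^3\le y^0+h+b+k$. This proves (a), and (d) holds by construction.

For (b), the large blossoms gain at most $2kn/\tau=O(b^2)$ in item 5. To bound the hub blossoms, consider the moment of a dual change and write $\eta=y-y^2$. Suppose two distinct outermost outer blossoms have blossom edges $u_1v_1$ and $u_2v_2$ in the same hub, with $u_1,u_2$ on the same side. These edges are tight, so $\eta_{u_1}+\eta_{v_1}\ge0$ and $\eta_{u_2}+\eta_{v_2}\ge0$. The slacks of $u_1v_2$ and $u_2v_1$ therefore sum to at most zero. This gives a tight edge between distinct outer blossoms, which a finished search cannot have. Hence at most $p$ hub blossoms grow in each step, and their total $z$-value is at most $2kp=\tilde O(\mu^3R^9)=O(b^2)$.

### 5.3 The Hub Constraints Are Nearly Implied

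We now prove (c). Fix a small moderate dual $Y$, and put

$$s(e)=c(e)+2-Y(e)\ge0,\qquad \theta_i=s(Q\cap X_i)/n .$$

The pieces are disjoint subsets of $E_1$, so Lemma 7 gives $\sum_i\theta_i=\tilde O(b)$.

Call an edge *internal* if it lies inside a set of $Y$. Call an edge of $X_i$ *good* if it is not internal and has $s(e)\le\theta_i$. The edges of $X_i$ with $s(e)>\theta_i$ form a simple set containing at most $n$ edges of $Q$. By Lemma 12 there are $O(D^2/\log^{10}n)$ of them. There are at most $n\tau=O(D^2/R^4)$ internal edges. Since $\phi d^2=\Theta(D^2/\log^9n)$, all but at most $\phi d^2/4$ edges of $X_i$ are good.

Let $u$ and $v$ lie on opposite sides of $X_i$. The vertex $u$ has at least $d-\tau\ge d/2$ neighbors in $X_i$ along edges that are not internal. These neighbors have volume at least $d^2/2$. Any set $S$ whose volume is between $d^2/2$ and half the total is left by at least $\phi\operatorname{vol}(S)/2$ good edges. Adding the other ends of these edges multiplies its volume by at least $1+\phi/2$.

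After $O(\phi^{-1}\log n)$ such rounds, the set grown from these neighbors of $u$ has more than half the volume. The same holds for $v$, so the two sets meet. Thus $X_i$ contains a $u$–$v$ walk of length at most $\ell=O(\log^4n)$ whose first and last edges are not internal and whose other edges are good. Its length is odd because $X_i$ is bipartite.

Write $\eta=y-y^2$. Every edge $xx'$ of $X_i$ has $c(xx')-\beta<y^2_x+y^2_{x'}\le c(xx')$. Consequently,

$$\eta_x+\eta_{x'}\le\beta+2\ \text{ if $xx'$ is not internal},\qquad \eta_x+\eta_{x'}\ge-\theta_i\ \text{ if $xx'$ is good}.$$

Taking the alternating sum along the walk gives

$$Y(uv)-(y^2_u+y^2_v)\le\eta_u+\eta_v\le\ell(\beta+2+\theta_i)=:C_i .$$

Finally, $\sum_iC_i=\tilde O(p\beta+b)=\tilde O(b)$, with a bound that does not depend on $Y$.

### 5.4 Implementing the Cheap Steps

Items 1–4 take time $\tilde O(bm)$. In item 5 we run one Edmonds search per augmentation and one per dual change. This makes $O(k)$ searches, since $|F(M^2)|=O(k)$. As $k=bR$, it suffices to spend amortized time $\tilde O(m/R)$ on each. Any slack can be evaluated in constant time after $O(n)$ preprocessing for lowest common ancestors in the blossom forest.

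*Explicit edges.* We always inspect the undiscounted real edges outside the pieces, together with the $O(n)$ edges altered by Clean. Each of the former is a leftover edge, lies in $M^2$, or lies inside a small class or a blossom of $Y^2$. In total there are $O(nD\log n+n\tau)=\tilde O(m/R)$ explicit edges.

*Discounted edges.* For each $a\ge0$ with $2^a\le R$, keep a list $L_a$. Every $2^a$ steps, rebuild it to contain the remaining discounted edges of slack at most $2^{a+1}$. The top list is built from all edges. Each other list $L_a$ can be built from $L_{a+1}$, because a slack changes by at most 2 per step. By Lemma 11, $|L_a|=O(2^am/R+n\log n)$. The amortized cost is therefore $\tilde O(m/R)$ per step, and $L_0$ contains all of these edges that are tight.

*Hub edges.* A hub edge $uv$ between different outermost blossoms is tight exactly when $(y-y^2)_u=-(y-y^2)_v$. Grouping vertices by these values describes the tight hub edges as complete bipartite graphs with $\tilde O(n)$ vertices in total.

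For each side of each such graph, the search keeps a list containing all its unreached vertices. The list also contains one vertex of that side from every outer blossom meeting the side, where single outer vertices count as blossoms. Initially the list holds the whole side, and a vertex is appended again when it becomes outer.

To scan an outer vertex $u$, process its edges to the entries of each opposite list, including entries appended meanwhile. This has the same effect as processing all its tight hub edges. Unless an augmenting path is found, each entry is then inner or lies in the blossom of $u$. Delete the inner entries and all but one of the others. Each vertex enters a list at most twice, so a search processes $\tilde O(n)$ hub edges.

This completes the proof of Lemma 8.

## 6 Step A: Solving the Perturbed Instances

We now prove Lemma 7.

### 6.1 The Procedure

Let $Q_1=Q$. In round $j$, subtract $\beta$ from the cost of each edge of $Q_j$. The dual $Y^0$ becomes feasible for this perturbed instance after subtracting the even number $\beta/2$ from every $y^0_v$. Apply Restart and perform $h+\beta/2$ relaxed steps, reaching $(N_j,Y_j)$. Let $q_j=|N_j\cap Q_j|$.

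If $q_j>n/\beta$, set $Q_{j+1}=Q_j\setminus N_j$ and begin a new round from $c$ and $Y^0$.

Otherwise this is the last round. Liquidate the large blossoms of $Y_j$ and round its vertex values down to even numbers. The maximal sets of this dual, together with singletons, form the partition in Lemma 7. Apply Restart to this dual with the original costs $c$ to obtain $(M^1,Y^1)$.

With high probability $|Q|=O(\pi m)=\tilde O(n\mu R^2)$. The number of rounds is then at most $1+\beta|Q|/n=\tilde O(\mu R^3)$. Each takes time $O(hm+n\tau^2)=O(hm)$, for a total of $\tilde O(bm)$.

### 6.2 What the Rounds Certify

Write $F_j=F(N_j)$. The vertex values of $Y_j$ are at most $y^0+h$, with equality on $F_j$. Define

$$\gamma_j=c(N_j)+y^0(F_j)-\operatorname{val}(Y^0),$$

which is non-negative by (2.1). Since $Y_j(N_j)\ge c(N_j)-\beta q_j-n$, the equality case of (2.1) gives

$$\gamma_j+h|F_j|\le\operatorname{val}(Y_j)-\operatorname{val}(Y^0)+n+\beta q_j . \tag{6.1}$$

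In the last round $\beta q_j\le n$, so $\operatorname{val}(Y_j)\ge\operatorname{val}(Y^0)-2n$. Liquidation and rounding lose at most $2n$ more, and Restart loses nothing. None of these operations increases a vertex value. This proves the claims about $Y^1$.

Suppose that $e$ joins different classes and still belongs to $Q_j$ in the last round. Then $Y_j(e)\le c(e)-\beta$, and the subsequent operations do not increase its load. Hence $e\notin E_1$. Every edge of $Q\cap E_1$ therefore lies in the matching $N_j$ of an earlier round.

In an earlier round $n<\beta q_j$ and $\operatorname{val}(Y_j)\le\mathrm{OPT}$, so (6.1) gives $\gamma_j+h|F_j|\le52\beta q_j$. Let $Y$ be moderate. By (2.1),

$$\sum_{e\in N_j}\bigl(c(e)+2-Y(e)\bigr)\le c(N_j)+n-\operatorname{val}(Y)+y(F_j)\le\gamma_j+13n+4k|F_j|=O(\beta q_jk/h).$$

All terms on the left are non-negative, and $\sum_jq_j\le|Q|$. Summing over the earlier rounds gives the bound

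$$O(\beta|Q|k/h)=\tilde O\!\left(\frac{R\cdot n\mu R^2\cdot bR}{\mu R^4}\right)=\tilde O(nb).$$

This proves Lemma 7.

## A Proofs for Section 2

*Proof of Fact 2.* Eligible edges and blossom edges have even loads. Hence all vertices of the forest have $y$-values of the same parity. The dual change preserves loads inside outermost blossoms, and an outermost inner blossom has $z\ge2$.

An unmatched edge from an outer vertex to an unreached vertex has slack at least 1. An unmatched edge between distinct outer blossoms has positive even slack. A matched edge leaving an outer blossom leads to an inner one. So feasibility is preserved.

In an exact step, matched edges stay tight. In a relaxed step, a matched edge gains slack only if it has an inner end and is ineligible. If its other end is unreached, its slack was at most 1 and grows by 1. If both ends are inner, its slack was 0 by parity and grows by 2.

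For the time bound, note that a relaxed augmentation makes every edge of its path in the contracted graph ineligible. A maximal set of vertex-disjoint augmenting paths therefore leaves none. Such a set can be found in linear time [10], as can the forest. □

*Proof of Lemma 4.* For each maximal set $S$ of $Y$, compute a maximum-weight matching of $G[S]$, not necessarily perfect, for the even weights $y_u+y_v-c(uv)$. Edmonds' algorithm takes time $O(|S|^3)$ [9]. It returns blossoms and non-negative variables $\alpha_v,\zeta_T$ such that

$$\alpha_u+\alpha_v+\sum_{T\ni u,v}\zeta_T\ge y_u+y_v-c(uv).$$

Equality holds on active edges, and $\alpha$ vanishes on free vertices. Since the weights are even, all dual changes in that algorithm are integral, so $\alpha$ is integral and $\zeta$ is even.

Put $\alpha=0$ outside the maximal sets, and let $y'=y-\alpha$ and $z'=\zeta$. Edges inside a maximal set are feasible by the displayed inequality, and other loads have not increased. This is an exact state. By (2.1),

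$$\operatorname{val}(Y')=c(M)+y(F(M))\ge Y(M)+y(F(M))\ge\operatorname{val}(Y).\qquad\square$$

*Proof of Lemma 5.* The value drops by at most $Z/2+n$. A surviving blossom contains no liquidated one, so none of its edges leaves a liquidated blossom. Each liquidated blossom is left by at most one matched edge. Liquidation therefore adds at most $Z/2$ to the total slack of the edges that remain active, and rounding adds at most 2 per edge.

There are at most $2n$ such edges, each with initial slack at most 2. Their total slack is thus at most $Z/2+8n\le9n$. All loads and vertex values are now even, so lowering the costs gives an exact state. □

## B Proof of Theorem 1

We may assume that $n$ is even. We may also assume that $\log W\le n$, since otherwise [9] is fast enough. Shift the weights $w$ into $[0,2W]$. Fix any pairing of the vertices and add its missing edges with weight $nW+1$. A perfect matching now exists, and an optimum one uses a new edge only if the original graph had none.

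Choose $L=O(\log(nW))$ with $2^L>n^3\max w$, and let

$$c_i=2\lfloor n^3w/2^{L-i}\rfloor\qquad(0\le i\le L).$$

Then $c_0=0$, $c_L=2n^3w$, and $2c_{i-1}\le c_i\le2c_{i-1}+2$.

Start with the zero dual, which is optimum for $c_0$. For $i=1,\dots,L$, double the current dual and run one scale with costs $c_i$. Then continue with the graph $G-F(M)$ and the dual $Y'$. This graph has the perfect matching $M$. A gap of at most $22n$ for $c_{i-1}$ becomes a gap of at most $45n$ for $c_i$, so Theorem 6 applies at every scale. With high probability the scales take time $\tilde O(bmL)$ and set aside $O(bL)$ vertices.

Take the state produced by the last scale and make it exact by applying Clean to the empty family. Restore the vertices deleted earlier, giving their edges the costs $c_L$. Make these vertices free, with even $y$-values low enough for feasibility. This is an exact state on the whole graph. Edmonds' algorithm completes it to a minimum-cost perfect matching in time $O(m+n\log n)$ per augmentation [9]. The total time is $\tilde O(bmL)$.

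Whatever the random choices, the final costs differ from $c_L$ by $O(k)$ on each edge, and hence by less than $n^3$ on any matching. Perfect matchings of different weights differ in $c_L$ by at least $2n^3$. The output is therefore always optimum for $w$.

Finally, let $y_{\max}\ge0$ bound the vertex values from above. A scale at most doubles this bound and adds $O(k)$, and Restart lowers a value by at most $2y_{\max}+\beta$. So all numbers have $O(\log(nW))$ bits. □

## C Proofs for Section 5.1

There are $n^{O(n)}$ laminar families on $V$. For a fixed family, the loads are linear functions of $O(n)$ variables. Polynomially many hyperplanes in $O(n)$ dimensions have $n^{O(n)}$ sign patterns.

*Proof of Lemma 11.* For a fixed dual and a fixed $q$, the edges satisfy the condition independently, each with probability at most $(q+1)/R$. The condition depends on $Y$ only through the positions of the numbers $c(e)-Y(e)$ relative to the integers $0,\dots,6R$. So there are $n^{O(n)}$ cases. A sum $X$ of independent indicators satisfies $\Pr[X\ge x]\le2^{-x}$ whenever $x\ge6\,\mathbb E X$. Take $x=6(q+1)m/R+O(n\log n)$ and apply a union bound. □

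*Proof of Lemma 12.* There are $n^{O(n)}$ basic sets, and hence $2^{O(n\log^2n)}$ simple sets. This family is determined before $Q$ is drawn. For a fixed set $X$,

$$\Pr\bigl[\,|Q\cap X|<\pi|X|/2\,\bigr]\le e^{-\pi|X|/8}.$$

By a union bound, for a suitable constant $K$, with high probability every simple set with $\pi|X|\ge Kn\log^2n$ contains more than $n$ edges of $Q$. The other simple sets have fewer than $KD^2/\log^{10}n$ edges. □

*Proof of Lemma 13.* We use the following theorem of Saranurak and Wang [17]. Given a graph with $m'$ edges and a parameter $\phi$, one can with high probability partition its vertices into clusters, in time $O(m'\log^4m'/\phi)$, so that $O(\phi m'\log^3m')$ edges join different clusters. Moreover, each cluster induces a $\phi$-expander even when volumes are measured by degrees in the whole graph. Choose $\phi=\Theta(1/\log^3n)$ so that at most half the edges join different clusters.

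Number the vertices in binary. Split $E^\circ$ into $\lceil\log n\rceil$ bipartite graphs according to the first bit in which the ends of an edge differ. In each graph, repeat the following until no edge remains.

1. While some vertex has degree below $D$, delete it and declare its edges leftover.
2. Apply the theorem. Make the edges inside each non-singleton cluster a piece, and remove them.

Each bipartite graph takes at most $2\log n$ rounds and contributes at most $nD$ leftover edges. A vertex joins at most one piece per round. Applying the expansion guarantee to the cut around a single vertex shows that its degree in its piece is at least $\phi D$. Measuring volumes inside the piece only improves the expansion.

Finally, a piece consists of those edges of its bipartite graph that lie inside its cluster and inside no cluster of an earlier round. Each bipartite graph is cut out of $E^\circ$ by two basic sets, so at most $3\log n$ basic sets are needed. □
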